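\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ball}{\mathcal{B}^\beta_p(R)}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{\bf How many Gaussian process experts\\ does spatial adaptation need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatially distributed Gaussian processes have been observed to adapt to local regularity. We determine how far this adaptation can go, for an equispaced design on an interval and Besov classes $B^\beta_{p,\infty}$ with $1\le p<2$ and $\beta>1/p$. For a regularly growing budget of $m\le n^{1/(2\beta+1)}$ experts we construct a single function at which no posterior glued from $m$ independent stationary experts contracts faster than
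$n^{-s/(2s+1)}m^{-(\beta-s)/(2s+1)}$, where $s=\beta+1/2-1/p$. The bound holds in Gaussian and logistic regression, simultaneously for all kernels and all partitions into intervals, however these are learned from the data. In Gaussian regression, for $\beta$ below the regularity of the prior, it is attained by equal blocks and randomly rescaled Mat\'ern or integrated Brownian motion priors. This holds for $m\le n^{1/(2\beta+1)}/\log n$, and in the whole range if a flat polynomial trend is added. The minimax rate is then reached exactly when $m\asymp n^{1/(2\beta+1)}$, and a prior on $m$ reaches it adaptively, without logarithmic factors.
\end{abstract}

\section{Introduction}
A common way to scale up Gaussian process (GP) regression is to cut the covariate space into $m$ regions, let a separate machine, or expert, compute a posterior in each region, and glue the results together. Closely related models, in which the partition is also learned, are used to describe nonstationary surfaces \cite{KMH,GL}. In both cases each expert tunes its own kernel, so the amount of smoothing can vary from region to region.

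Szab\'o, Hadji and van der Vaart \cite{SHV} gave frequentist guarantees for this architecture. They used $m$ equal blocks and local priors of regularity $\alpha$ with random length scales, and obtained the minimax rate $n^{-\beta/(2\beta+1)}$ for H\"older functions of order $\beta\in(1/2,\alpha]$, provided that $m=o(n^{1/(2\alpha+1)}/\log n)$. Their theorems thus show that moderate splitting does no harm. Their simulations suggest more: for a function that is rough on one half of the interval and smooth on the other, the distributed posterior outperforms the ordinary one. We ask how large this gain can be, and whether better kernels, tuning rules or partitions would increase it.

The standard scale for this question is that of the Besov classes $B^\beta_{p,\infty}$ with $p<2$. Their minimax rate is still $n^{-\beta/(2\beta+1)}$, but linear estimators achieve only $n^{-s/(2s+1)}$, for $s=\beta+1/2-1/p<\beta$ \cite{DJ}. The minimax rate can be reached by wavelet shrinkage and by variable bandwidths \cite{DJ,LMS}, and up to at most logarithmic factors by Laplace priors \cite{AS}.

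Two earlier lower bounds are closest to ours. Agapiou and Wang \cite{AW} proved in the white noise model that a deterministic sequence of Gaussian priors cannot beat the linear rate uniformly over a Besov ball; see \cite{Cas,GRS} for other lower bounds for fixed Gaussian priors. Their argument uses the linearity of the posterior mean, which is lost once a hyper-parameter is learned. Ro\v{c}kov\'a and Rousseau \cite{RR} did allow a learned hyper-parameter, and showed that three one-parameter families of Gaussian wavelet priors fail to adapt to a varying H\"older exponent. Neither result covers a growing number of experts, or even one expert that learns its whole spectral measure.

We show that the best rate available to $m\le m_*:=n^{1/(2\beta+1)}$ stationary experts is
\begin{equation}\label{def:rate}
\eps_{n,m}=n^{-\frac{s}{2s+1}}\,m^{-\frac{\beta-s}{2s+1}}
=n^{-\frac{\beta}{2\beta+1}}\Bigl(\frac{m_*}{m}\Bigr)^{\frac{\beta-s}{2s+1}}.
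\end{equation}
Here and throughout the design is equispaced on an interval and $\beta>1/p$. The rate \eqref{def:rate} is the linear rate at $m=1$ and the minimax rate at $m=m_*$. For example, it equals $n^{-3/8}m^{-1/8}$ if $p=1$ and $\beta=2$. Our main result is the lower bound. It holds at a function that does not depend on $n$, and on one event it holds for all stationary kernels and all partitions at once. It therefore applies to hierarchical Bayes, empirical Bayes, cross-validation, and oracles that know the truth.

We also prove, in Gaussian regression and for $\beta<\alpha$, that the procedure of \cite{SHV} attains \eqref{def:rate} if $m\le m_*/\log n$. So splitting does improve on the undistributed GP, by a power of $m$, and for the given $m$ learning the kernels or the partition cannot improve the worst-case rate further. On the other hand, for $p<2$ every $m$ admitted in \cite{SHV} is too small for the minimax rate. The right number of machines depends on $\beta$, and we show that it can be learned from the local marginal likelihoods.

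Section~\ref{sec:main} describes the framework and states the lower bound, the upper bound and the adaptation result. Section~\ref{sec:examples} gives exact rates for integrated Brownian motion and the Mat\'ern process, and Section~\ref{sec:discussion} lists what remains open. The proofs are in Appendices~\ref{sec:proofs} and~\ref{sec:proof:examples}, and two known inequalities are recalled in Appendix~\ref{sec:aux}.

Let $\Delta_tf=f(\cdot+t)-f$ and $q=\lfloor\beta\rfloor+1$. We denote by $\ball$ the set of continuous $f:\RR\to\RR$ with $\|f\|_{L_p}+\sup_{t>0}t^{-\beta}\|\Delta_t^qf\|_{L_p}\le R$, a ball in $B^\beta_{p,\infty}(\RR)$. We always assume $1\le p\le2$ and $\beta>1/p$, so that $s>1/2$. We put
$$N_{n,m}=n\eps_{n,m}^2=\bigl(nm^{1-2/p}\bigr)^{1/(2s+1)}.$$
The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_F$. Constants in $\lesssim$ never depend on $n$ or $m$.

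\section{Spatial adaptation with distributed GP priors}\label{sec:main}
Let $x_i=i/n$ for $i=1,\ldots,n$. The data $\Y=(Y_1,\ldots,Y_n)$ have independent coordinates and follow either the regression model
\begin{equation}\label{def:reg}
Y_i=f_0(x_i)+\xi_i,\qquad \xi_i\sim\mathcal N(0,1),
\end{equation}
or the classification model
\begin{equation}\label{def:class}
Y_i\in\{0,1\},\qquad \Pr(Y_i=1)=1/(1+e^{-f_0(x_i)}).
\end{equation}
We identify a function with its vector of values at the design points, and measure errors by $\|f\|_n=\|f\|/\sqrt n$. For a positive semidefinite $n\times n$ matrix $K$, let $\Pi_K(\cdot|\Y)$ be the posterior for the prior $\mathcal N(0,K)$.

\subsection{A lower bound for all kernels and partitions}
Fix an integer $\nu\ge0$. Let $\cK_{n,m}$ be the set of positive semidefinite matrices that are block diagonal for some partition of $\{1,\ldots,n\}$ into at most $m$ intervals, with the block of each interval $I$ of the form
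\begin{equation}\label{def:kernel}
K_{ij}=\kappa_I(i-j)+Q_I(i,j),\qquad i,j\in I.
\end{equation}
Here $\kappa_I$ is an arbitrary function and $Q_I$ is a polynomial of degree less than $\nu$ in each variable. Thus an expert may use any centered stationary process, with any amplitude, and may add an independent Gaussian polynomial trend. Integrated Brownian motion is also of this form.

We call $\mu:\mathbb N\to[1,\infty)$ a \emph{budget} if $\mu(1)=1$, $\mu$ is nondecreasing, and $\mu(n)/n^{1/(2\beta+1)}$ is nonincreasing. The main example is $\mu(n)=n^a$ for $0\le a\le1/(2\beta+1)$.

\begin{theorem}\label{thm:lower}
Consider model \eqref{def:reg} or \eqref{def:class}, with $1\le p\le 2$ and $\beta>1/p$. There is a constant $C$, depending only on $\beta,p,R,\nu$, with the following property. For every budget $\mu$ there exist $f_0\in\ball$ and events $\Omega_n$ such that, for all $n\ge C$, we have $P_0(\Omega_n)\ge1-Cn^{-1/(2\beta+1)}$, and on $\Omega_n$
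\begin{align}
\inf_{K\in\cK_{n,\mu(n)}}\int\|f-f_0\|_n^2\,d\Pi_K(f|\Y)&\ge\eps_{n,\mu(n)}^2/C,\label{eq:lower1}\\
\sup_{K\in\cK_{n,\mu(n)}}\Pi_K\bigl(f:\|f-f_0\|_n\le\delta\eps_{n,\mu(n)}\big|\Y\bigr)&\le C\delta\qquad\text{for all }\delta>0.\label{eq:lower2}
\end{align}
\end{theorem}

The proof is in Section~\ref{sec:proof:lower}. Both bounds pass to every random measure $\int\Pi_K(\cdot|\Y)\,\Lambda(dK|\Y)$, where $\Lambda(\cdot|\Y)$ is a probability measure on $\cK_{n,\mu(n)}$. This includes plug-in posteriors and the posteriors for arbitrary hyper-priors on kernels and partitions, such as treed GPs with at most $\mu(n)$ leaves. The machines may communicate freely when choosing $K$. The theorem also applies to any given pair $(n,m)$ with $n\ge C$ and $m\le m_*$, with the same constant, by taking $\mu(k)=\min(m,k^{1/(2\beta+1)})$.

At every scale the function $f_0$ contains a train of narrow spikes. There are more spikes than experts, so no partition can isolate them. Their signs follow the Rudin--Shapiro sequence, so no expert can exploit a periodic pattern. To treat all kernels at once we show that the Hankel matrix of a filtered local posterior mean is close to a matrix whose rank is at most a multiple of the effective dimension of the expert. The Hankel matrix of the spike train is far from all matrices of low rank. Hence the posterior either misses the spikes or has a large spread.

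\begin{remark}
Once $K$ may depend on $f_0$ or on the data, some structure such as \eqref{def:kernel} is needed. In model \eqref{def:reg} the choice $K=f_0f_0^T$ gives the rate $n^{-1/2}$.
\end{remark}

\subsection{Posterior contraction for equal blocks}\label{sec:upper}
We now take the blocks $I^{(k)}=(\frac{k-1}m,\frac km]$, $k=1,\ldots,m$. Fix an integer $r\ge2$ and let $\alpha=r-1/2$. The local priors are built from centered GPs $(G^\tau_x:x\in[0,1])$ with a scale parameter $\tau>0$ and reproducing kernel Hilbert space (RKHS) $\HH^\tau$. It is convenient to express $\tau$ through the number $D$ defined by
\begin{equation}\label{def:D}
n\tau^{2\alpha}=(mD)^{2r},
\end{equation}
which acts as the effective dimension of an expert. Each machine draws its own $\tau$ independently from a hyper-prior.

\begin{assumption}\label{ass}
There is a constant $C_0$ such that the following hold for all $n\ge3$, $m$ and $\tau$.
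\begin{enumerate}
\item[(i)] Every $h\in\HH^\tau$ lies in the Sobolev space $H^r([0,1])$, and $\int_0^1|h^{(r)}|^2\le C_0\tau^{2\alpha}\|h\|_{\HH^\tau}^2$.
\item[(ii)] For every interval $I\subset[0,1]$ and compactly supported $h\in C^r(\RR)$ there is $g\in\HH^\tau$ with $g=h$ on $I$ and
$\|g\|_{\HH^\tau}^2\le C_0\bigl((1+\tau|I|)\|h\|_\infty^2+\tau^{-2\alpha}\|h^{(r)}\|_{L_2(\RR)}^2\bigr)$.
\item[(iii)] $1/C_0\le\operatorname{var}G_x^\tau\le(n+\tau)^{C_0}$ for all $x\in[0,1]$.
\item[(iv)] Under the hyper-prior, $\E e^{D/C_0}\le C_0$ and $\Pr(t\le D\le2t)\ge e^{-C_0t}$ for all $t\ge1$.
\end{enumerate}
\end{assumption}

We consider two local priors $\Pi^{(k)}$. The \emph{plain} prior is the law of the randomly rescaled process $G^\tau$ at the design points in $I^{(k)}$, as in \cite{SHV}. The prior \emph{with flat trend} adds a polynomial of degree less than $r$ with an improper uniform distribution, as in spline smoothing \cite{Wah}. Precisely, let $V_1$ be the space of these polynomials at the design points in $I^{(k)}$, with the Euclidean norm. The prior with flat trend is the product of Lebesgue measure on $V_1$ and the projection of the plain prior on $V_1^\perp$.

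In either case let $\Pi_{n,m}(\cdot|\Y)$ be the law obtained by gluing independent draws from the $m$ local posteriors. Because the likelihood factorises, this is the posterior for the product prior $\Pi_{n,m}=\bigotimes_k\Pi^{(k)}$.

\begin{theorem}\label{thm:upper}
Consider model \eqref{def:reg} under Assumption~\ref{ass}, with $1\le p\le2$ and $1/p<\beta<\alpha$. Let $\ell_n=\log n$ for the plain prior and $\ell_n=1$ for the prior with flat trend. There is a constant $C$ such that, for all $n\ge3$ and $1\le m\le n/r$,
\begin{equation}\label{eq:upper}
\sup_{f_0\in\ball}\E_0\Pi_{n,m}\Bigl(f:\|f-f_0\|_n^2\ge C\bigl(\eps_{n,m}^2+m\ell_n/n\bigr)\Big|\Y\Bigr)\le3e^{-m_*}.
\end{equation}
Moreover, for every $f_0$, every $\Y$ and every $\delta>0$,
\begin{equation}\label{eq:toomany}
\Pi_{n,m}\bigl(f:\|f-f_0\|_n\le\delta\sqrt{m/n}\,\big|\Y\bigr)\le C\delta.
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:proof:upper}. The local posteriors may contract at very different rates, so we analyse the product prior as a whole rather than take a union bound over the machines.

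\subsection{Adaptation of the number of machines}
For $p<2$, the bounds \eqref{eq:lower2} and \eqref{eq:toomany} leave $m\asymp m_*$ as the only choice that can give the minimax rate with stationary experts of the above type. No deterministic $m$ can therefore serve two values of $\beta$. We let the data choose instead.

Let $\mathcal M_n$ be the set of powers of two in $[n^{1/(2\alpha+1)},2\sqrt n]$. For each $m\in\mathcal M_n$ compute the distributed posterior with flat trend, and let every machine also report its marginal likelihood. Writing $\Y^{(k)}$ for the data in the $k$th of the $m$ blocks, set
\begin{equation}\label{def:mix}
\Pi_n^A(\cdot|\Y)=\sum_{m\in\mathcal M_n}\omega_m\Pi_{n,m}(\cdot|\Y),\qquad
\omega_m\propto e^{-Am}\prod_{k=1}^m\int e^{-\|\Y^{(k)}-f\|^2/2}\,d\Pi^{(k)}(f),
\end{equation}
with $\sum_m\omega_m=1$. No machine handles more than $n^{2\alpha/(2\alpha+1)}+1$ observations.

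\begin{theorem}\label{thm:adapt}
Consider model \eqref{def:reg} under Assumption~\ref{ass}, and fix $A$ larger than a constant that depends only on $r$ and $C_0$. For all $1\le p\le2$, $1/p<\beta<\alpha$ and $R>0$ there is a constant $C$ such that
$$\sup_{f_0\in\ball}\E_0\Pi_n^A\bigl(f:\|f-f_0\|_n\ge Cn^{-\beta/(2\beta+1)}\big|\Y\bigr)\to0.$$
\end{theorem}

The proof is in Section~\ref{sec:proof:adapt}. The use of model weights to remove a logarithmic factor is in the spirit of \cite{GLV}.

\section{Examples}\label{sec:examples}
We specialise to the two processes studied in \cite{SHV}, in model \eqref{def:reg}. In both cases $\tau$ has the density proportional to
\begin{equation}\label{def:hyper}
\exp\bigl(-c\,n^{1/(2\alpha+1)}\tau^{2\alpha/(2\alpha+1)}/m\bigr),
\end{equation}
for a fixed $c>0$. This is the hyper-prior of that paper, normalised to have mass one. We call $\rho_n$ the \emph{exact rate} of $\Pi_{n,m}(\cdot|\Y)$ over $\ball$ if, for some $C$ and all $\delta_n\to0$,
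\begin{align*}
\sup_{f_0\in\ball}\E_0\Pi_{n,m}(\|f-f_0\|_n\ge C\rho_n|\Y)&\to0,\\
\inf_{f_0\in\ball}\E_0\Pi_{n,m}(\|f-f_0\|_n\le\delta_n\rho_n|\Y)&\to0.
\end{align*}

\subsection{Rescaled integrated Brownian motion}
Let $J$ be the $(r-1)$-fold primitive of a Brownian motion, and let $Z_0,\ldots,Z_{r-1}$ be standard normal variables, independent of each other and of $J$. For $B_n\ge1$ growing at most polynomially in $n$, define
\begin{equation}\label{def:IBM}
G_x^\tau=J_{\tau x}+B_n\sum_{j=0}^{r-1}Z_j\frac{(\tau x)^j}{j!}.
\end{equation}

\begin{corollary}\label{cor:IBM}
Let $1\le p\le2$ and $1/p<\beta<\alpha$, and use the process \eqref{def:IBM} with the hyper-prior \eqref{def:hyper}.
\begin{enumerate}
\item[(a)] For the plain prior and $m\le m_*/\log n$, the exact rate over $\ball$ is $\eps_{n,m}$.
\item[(b)] For the prior with flat trend and any $m\le n/r$, the exact rate is $\max(\eps_{n,m},\sqrt{m/n})$. If $p<2$, this is the minimax rate if and only if $m\asymp m_*$.
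\item[(c)] For large $A$ the posterior \eqref{def:mix} contracts at the minimax rate, uniformly over $\ball$.
\end{enumerate}
\end{corollary}

The adaptive results of \cite{SHV} require $m=o(n^{1/(2\alpha+1)}/\log n)$. By (a), in that range the rate for $p<2$ is slower than minimax by a power of $n$.

\subsection{Mat\'ern process}
Let $G$ be the centered stationary GP on $\RR$ with unit variance and spectral density proportional to $(1+\lambda^2)^{-r}$, and let $G^\tau_x=G_{\tau x}$.

\begin{corollary}\label{cor:Matern}
Let $1\le p\le2$ and $1/p<\beta<\alpha$. Assertions (a)--(c) of Corollary~\ref{cor:IBM} hold for the rescaled Mat\'ern process with the hyper-prior \eqref{def:hyper}.
\end{corollary}

Both corollaries are proved in Appendix~\ref{sec:proof:examples}.

\section{Discussion}\label{sec:discussion}
Over H\"older classes the number of machines is a computational choice, which is harmless up to a threshold. Over inhomogeneous Besov classes it determines the rate. Below $m_*$, a larger order of $m$ gives a faster rate, and no effort spent on stationary kernels or on the positions of the cuts can replace additional experts. This is a worst-case statement: for a function with a few isolated singularities a learned partition may well be useful.

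Several questions remain. Theorem~\ref{thm:lower} concerns the posterior distribution, and we do not claim it for the posterior mean under an arbitrary data-dependent kernel. It does not cover the smoothly weighted aggregation rules of \cite{SHV}. Our upper bounds are for Gaussian regression only, and for the plain priors with $m>m_*/\log n$ they leave a gap of at most $\sqrt{\log n}$. Finally, the Hankel argument uses the equispaced design, and in higher dimensions the shapes of the regions would have to be taken into account.

\appendix

\section{Proofs of the general results}\label{sec:proofs}
The proofs of the theorems rely on Lemmas~\ref{lem:post}--\ref{lem:approx}, which are stated and proved in Section~\ref{sec:tech}.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof:lower}
We use large integers $A_1,A_2\ge2$ and a small number $\lambda\in(0,1]$, which are fixed in this order in the last paragraph of the proof. Until then, implied constants do not depend on them.

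\paragraph{Construction of $f_0$.}
Let $\varphi:\RR\to[0,1]$ be smooth, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. Let $\sigma_l\in\{-1,1\}$ be the signs of Lemma~\ref{lem:RS}. For $j\ge1$ put $n_j=A_2^j$, $N_j=N_{n_j,\mu(n_j)}$, and
$$M_j=\lceil32\mu(n_j)\rceil,\qquad w_j=\frac1{A_1N_j},\qquad a_j=c_0w_j^{\beta-1/p}M_j^{-1/p}.$$
These are the number, width and height of the spikes at level $j$. Define
$$v_j(x)=a_j\sum_{l=0}^{M_j-1}\sigma_l\,\varphi\Bigl(\frac{x-(l+1/2)/M_j}{w_j}\Bigr),\qquad f_0=\sum_{j\ge1}v_j.$$
Since $N_j\ge n_j^{1/(2\beta+1)}\ge\mu(n_j)$, we have $M_jw_j\le33/A_1$. We require that $33/A_1\le1/(8q+4)$. In particular, the spikes of $v_j$ are disjoint and supported in $(0,1)$. The definition of a budget implies that $n\mapsto N_{n,\mu(n)}$ is nondecreasing and that
\begin{equation}\label{eq:ratio}
A_2^{1/(2\beta+1)}\le N_{j+1}/N_j\le A_2^{1/(2s+1)}.
\end{equation}
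So the widths decrease geometrically, and the series converges uniformly because $\beta>1/p$. We have $\|v_j\|_{L_p}\le c_0w_j^\beta$ and
$\|\Delta_t^qv_j\|_{L_p}\lesssim c_0w_j^\beta\min\{1,(t/w_j)^q\}$. As $q>\beta$, the latter bounds sum to at most a multiple of $c_0t^\beta$. We fix $c_0=c_0(\beta,p,R)$ such that $f_0\in\ball$. Finally, set
\begin{equation}\label{eq:energy}
e_j^2:=a_j^2M_jw_j=c_0^2w_j^{2s}M_j^{1-2/p}\asymp A_1^{-2s}N_j/n_j.
\end{equation}

\paragraph{A filter that isolates one level.}
Given $n$, choose $j$ with $A_2^{j-1}<n\le A_2^j$, and drop the index $j$ from $v_j,M_j,w_j,a_j,e_j$. Because $N_j\le\sqrt{A_2n}$, we have $nw\ge4$ once $n\ge16A_1^2A_2$, which we assume. Let $W=\lceil nw\rceil\le2nw$. We regard a function $g$ on $\RR$ as the sequence $(g(i/n))_{i\in\ZZ}$, and extend vectors in $\RR^n$ by zero. On sequences define
$$\bar g(i)=\frac1W\sum_{t=0}^{W-1}g(i+t),\qquad \Phi g=\Delta_{2W}^q\bar g.$$
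Then $\|\Phi g\|\le2^q\|\bar g\|\le 2^q\|g\|$. The value $(\Phi g)(i)$ involves only $g(i),\ldots,g(i+L_0)$, where $L_0=(2q+1)W\le n/(2M)$.

For $k<j$, the sequence $\Delta^q_{2W}v_k$ is bounded by a multiple of $a_k(w/w_k)^q$ and has at most a multiple of $M_knw_k$ nonzero terms. Since averaging commutes with differences, \eqref{eq:ratio} and \eqref{eq:energy} give
$$\frac{\|\Phi v_k\|^2}{ne^2}\lesssim A_2^{j-k}\Bigl(\frac{N_k}{N_j}\Bigr)^{2q+1}\le A_2^{-(j-k)\frac{2(q-\beta)}{2\beta+1}}.$$
For $k>j$ we have $\|v_k\|^2\le a_k^2M_k(nw_k+1)\le2ne_k^2w/w_k$, and hence
$$\frac{\|\Phi v_k\|^2}{ne^2}\lesssim A_2^{j-k}\Bigl(\frac{N_k}{N_j}\Bigr)^2\le A_2^{-(k-j)\frac{2s-1}{2s+1}}.$$
By the triangle inequality there is $\eta=\eta(\beta,p)>0$ such that
\begin{equation}\label{eq:other}
\|\Phi(f_0-v)\|^2\lesssim A_2^{-\eta}ne^2.
\end{equation}

\paragraph{The event $\Omega_n$.}
Call an interval $I\subset\{1,\ldots,n\}$ \emph{long} if it has at least $16n/M$ elements. In both models the variables $\xi_i=Y_i-\E_0Y_i$ are independent and centered, with fourth moments at most $3$. Cut $\{1,\ldots,n\}$ into consecutive groups of $W$ indices, the last possibly shorter. There are at most $2/w$ groups. For a group $b$, let $U_b$ be the maximum of $W^{-1}(\sum_{i\in J}\xi_i)^2$ over the intervals $J\subset b$. The $U_b$ are independent, and $\E_0U_b^2\lesssim1$ by Doob's inequality. By Chebyshev's inequality, for a universal constant $C_1$ the event $\Omega_n=\{\sum_bU_b\le C_1/w\}$ satisfies $P_0(\Omega_n^c)\lesssim w\le n^{-1/(2\beta+1)}$.

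A window of $W$ consecutive indices meets at most two groups. So the squared average of $\xi1_I$ over the window is at most $2/W$ times the sum of the $U_b$ of these groups, for any interval $I$. A window also meets at most two long intervals of a given partition, and a group meets fewer than $2W$ windows. Hence on $\Omega_n$, for every partition into intervals,
\begin{equation}\label{eq:noise}
\sum_{I\text{ long}}\|\Phi(\xi1_I)\|^2\lesssim\sum_bU_b\lesssim1/w.
\end{equation}

\paragraph{The Hankel matrix of the spike train.}
Let $I$ be a long interval with $L$ elements, so that $L_0\le L/4$. Let $H(v)$ be the matrix \eqref{def:Hankel} formed from the values of $v$ on $I$, relabelled as $1,\ldots,L$. We claim that
\begin{equation}\label{eq:Hv}
\|H(v)\|_F^2\gtrsim L^2e^2,\qquad\|H(v)\|_\op^2\lesssim Lnwe^2.
\end{equation}

A spike is nonzero on at most $W$ consecutive indices, and its sum has absolute value at least $anw/4$. Its moving average has the same sum and lives on fewer than $2W$ consecutive indices, so its squared norm is at least $a^2nw/64$. The $q+1$ translates produced by $\Delta^q_{2W}$ are disjoint, so the same lower bound holds for the filtered spike. Since $L_0\le n/(2M)$, the $l$th filtered spike is supported in the cell $(ln/M,(l+1)n/M)$. The part of $I$ with labels in $[L/4,L/2]$ contains at least $LM/(4n)-2\ge LM/(8n)$ complete cells. Each value of $\Phi v$ on this part occurs at least $L/4$ times in $H(v)$. This proves the first bound.

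For the second, let $v_I$ be the sum of the spikes whose cells meet $I$. These are consecutive and their number is at most a multiple of $LM/n$. By Lemma~\ref{lem:RS} the Fourier transform of $v_I$ satisfies $|\hat v_I(t)|\lesssim aw|\hat\varphi(wt)|\sqrt{LM/n}$. Up to a reflection, $H(v)=H(v_I)$ is a submatrix of the operator of convolution with $\Phi v_I$ on $\ell_2(\ZZ)$. By Poisson summation,
$$\|H(v)\|_\op\le2^q\sup_t\Bigl|\sum_{k\in\ZZ}v_I(k/n)e^{-\mathrm ikt}\Bigr|
\le2^qn\sup_t\sum_{k\in\ZZ}\bigl|\hat v_I\bigl(n(t+2\pi k)\bigr)\bigr|\lesssim naw\sqrt{LM/n}.$$
The last step uses $nw\ge1$ and the rapid decay of $\hat\varphi$. This proves \eqref{eq:Hv}.

\paragraph{Conclusion.}
Assume that $\Omega_n$ occurs, and take any $K\in\cK_{n,\mu(n)}$. Let $h=Ku$, $\cL$ and $d$ be as in Lemma~\ref{lem:post}. Let $d_I$ be the number of eigenvalues above $\lambda$ of the block $I$, so that $\sum_Id_I=d$. The identity $h=Ku$ holds block by block. For a long block, Lemma~\ref{lem:Hankel} and \eqref{eq:Hv} give, after division by $L$,
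$$Le^2\lesssim(d_I+1)nwe^2+\sum_{i\in I}\bigl(\Phi(v-h)\bigr)(i)^2+\lambda^2\|\Phi(u1_I)\|^2.$$
There are at most $\mu(n)\le M/32$ blocks, so the long ones contain at least $n/2$ indices. We sum over them, and write $v-h=(v-f_0)+(f_0-h)$ and $u=\xi+(u-\xi)$. By \eqref{eq:other}, \eqref{eq:noise} and Lemma~\ref{lem:post},
\begin{equation}\label{eq:master}
ne^2\le C_2\Bigl(Mw\,ne^2+A_2^{-\eta}ne^2+\frac{\lambda^2}w+\Bigl(1+\frac{nwe^2}\lambda\Bigr)\cL\Bigr),
\end{equation}
where $C_2$ does not depend on $A_1$, $A_2$ or $\lambda$.

Choose $A_1$ such that also $33C_2/A_1\le1/4$, and $A_2$ such that $C_2A_2^{-\eta}\le1/4$. By \eqref{eq:energy}, the quantity $nwe^2\asymp A_1^{-2s-1}n/n_j$ now lies between two positive constants. So we can fix $\lambda$ with $C_2\lambda^2/w\le ne^2/4$. Then \eqref{eq:master} yields
$$\cL\gtrsim ne^2\gtrsim N_j\ge N_{n,\mu(n)},$$
which is \eqref{eq:lower1}. Assertion \eqref{eq:lower2} follows from \eqref{eq:smallball}. \qed

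\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof:upper}
We verify the two conditions of Lemma~\ref{lem:contract}. Cut a block $I^{(k)}$ into $d$ equal half-open subintervals. Let $V_d$ be the space of vectors, indexed by the design points of the block, that agree with a polynomial of degree less than $r$ on each subinterval. Then $V_1\subset V_d$, $\dim V_1=r$ and $\dim V_d\le rd$. Let $P_d$ be the projection on $V_d^\perp$.

As subspaces of $\RR^n$ we take all products $V_{d_1}\times\cdots\times V_{d_m}$, for all $m\le n/r$, with weights $2r\sum_kd_k$. These weights are admissible in Lemma~\ref{lem:contract}, because $\sum_{d\ge1}e^{-2rd}\le1/2$. For each $m$ the function $\Gamma$ of that lemma satisfies
\begin{equation}\label{eq:Gamma}
\Gamma(f)\le\sum_{k=1}^m\Gamma_k(f^{(k)}),\qquad\Gamma_k(g)=\min_{d\ge1}\bigl(2rd+\|P_dg\|^2\bigr),
\end{equation}
where $f^{(k)}$ is the restriction of $f$ to the $k$th block. We shall show that
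\begin{align}
\int e^{\gamma(8\Gamma(f)-\|f-f_0\|^2/8)}\,d\Pi_{n,m}(f)&\le e^{A_0m},\label{eq:complexity}\\
-\log\int e^{-\|f-f_0\|^2}\,d\Pi_{n,m}(f)&\lesssim N_{n,m}+m\ell_n,\label{eq:mass}
\end{align}
where $\gamma\in(0,1]$ and $A_0>0$ depend only on $r$ and $C_0$. Since $\max(N_{n,m},m)\ge m_*$, Lemma~\ref{lem:contract} then gives \eqref{eq:upper}.

\paragraph{Eigenvalues.}
Let $K$ be the covariance matrix of $G^\tau$ on a block, for fixed $\tau$, and let $\delta=1/(md)$. If $\delta\ge1/n$, a subinterval $J$ contains at most $2n\delta$ design points. On $J$ the squared Taylor remainder of $h\in\HH^\tau$ is at most $\delta^{2r-1}\int_J|h^{(r)}|^2$. By Assumption~\ref{ass}(i) and \eqref{def:D},
$$\|P_dh\|^2\lesssim n\delta^{2r}\tau^{2\alpha}\|h\|_{\HH^\tau}^2=(D/d)^{2r}\|h\|_{\HH^\tau}^2.$$
If $\delta<1/n$, then $P_d=0$. The unit ball of $\HH^\tau$, evaluated at the design points of the block, is the image of the Euclidean unit ball under $K^{1/2}$. Hence $\|P_dKP_d\|_\op\lesssim(D/d)^{2r}$. As $V_d^\perp$ has codimension at most $r(d-1)$ in $V_1^\perp$, the min-max principle shows that the ordered eigenvalues satisfy
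\begin{equation}\label{eq:eigen}
\lambda_i(P_1KP_1)\lesssim(D/i)^{2r},\qquad i\ge1.
\end{equation}

\paragraph{Proof of \eqref{eq:complexity}.}
Take $d=\lceil D\rceil$. The matrix $P_dKP_d$ is a compression of $P_1KP_1$, so its $i$th eigenvalue is at most a multiple of $\min\{1,(D/i)^{2r}\}$. Its norm is thus bounded and its trace is at most a multiple of $d$. For small $\gamma$ it follows that $\E(e^{8\gamma\Gamma_k(G^\tau)}|\tau)\le e^{C\gamma(D+1)}$. By Assumption~\ref{ass}(iv), the expectation over $\tau$ is bounded by a constant if $\gamma$ is small enough. With \eqref{eq:Gamma} and the independence of the blocks, this proves \eqref{eq:complexity} for the plain prior. For the prior with flat trend, note that $\Gamma_k(g)$ depends only on $P_1g$, whose law is unchanged. The integral over $V_1$ contributes the factor $(8\pi/\gamma)^{r/2}$ per block.

\paragraph{Proof of \eqref{eq:mass}.}
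Take $h_k$ and $D_k$ from Lemma~\ref{lem:approx}, and let $\tau$ be such that $D\in[D_k,2D_k]$. Since $D\lesssim n/m$, we have $(\tau/m)^{2\alpha}=(m/n)D^{2r}\lesssim D^{2\alpha}$, that is, $\tau/m\lesssim D_k$. Moreover $\tau^{-2\alpha}\|h_k^{(r)}\|_{L_2}^2\lesssim D_k$. Assumption~\ref{ass}(ii) therefore provides $g\in\HH^\tau$ with $g=h_k$ on $I^{(k)}$ and $\|g\|_{\HH^\tau}^2\lesssim D_k$. For $y=f_0^{(k)}$, Gaussian integration gives
\begin{align*}
-\log\int e^{-\|f-y\|^2}\,d\mathcal N(0,K)(f)&=\tfrac12\log\det(\mathrm{Id}+2K)+y^T(\mathrm{Id}+2K)^{-1}y\\
&\le\tfrac12\log\det(\mathrm{Id}+2K)+\|y-g^{(k)}\|^2+\tfrac12\|g\|_{\HH^\tau}^2,
\end{align*}
because the quadratic form is the minimum over $g\in\HH^\tau$ of the last two terms. With a flat trend the same bound holds with $P_1KP_1$ in place of $K$: the integral over $V_1$ equals $\pi^{r/2}\ge1$, and projecting on $V_1^\perp$ increases neither of the two norms.

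By \eqref{eq:eigen},
$$\log\det(\mathrm{Id}+2P_1KP_1)\le D\int_0^\infty\log(1+Ct^{-2r})\,dt\lesssim D.$$
By interlacing, $\lambda_{i+r}(K)\le\lambda_i(P_1KP_1)$. The $r$ largest eigenvalues of $K$ are at most $n(n+\tau)^{C_0}$, by Assumption~\ref{ass}(iii). Hence $\log\det(\mathrm{Id}+2K)\lesssim D+\log n$. Integrating over $D\in[D_k,2D_k]$ with Assumption~\ref{ass}(iv), we obtain for both priors
$$-\log\int e^{-\|f-y\|^2}\,d\Pi^{(k)}(f)\lesssim D_k+\ell_n+\sum_{x_i\in I^{(k)}}(f_0-h_k)(x_i)^2.$$
Summing over $k$ and using \eqref{eq:approx} gives \eqref{eq:mass}.

\paragraph{Proof of \eqref{eq:toomany}.}
Condition on the $m$ scales, and now let $K$ be the $n\times n$ covariance matrix of the plain prior. By Assumption~\ref{ass}(iii) each block has an eigenvalue of at least $1/C_0$. Lemma~\ref{lem:post} gives $\cL\gtrsim m$, and \eqref{eq:smallball} gives \eqref{eq:toomany} for $\Pi_K(\cdot|\Y)$.

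For the flat trend, let $P$ be the projection on the blockwise polynomials of degree less than $r$, and $P^\perp=\mathrm{Id}-P$. The same argument applies to $K+bP$, uniformly in $b>0$. We have $\Pi_{K+bP}(\cdot|\Y)=\mathcal N(S_b\Y,S_b)$, where
\begin{equation}\label{eq:limit}
S_b=\mathrm{Id}-(\mathrm{Id}+K+bP)^{-1}\longrightarrow\mathrm{Id}-P^\perp(\mathrm{Id}+P^\perp KP^\perp)^{-1}P^\perp,\qquad b\to\infty.
\end{equation}
So these posteriors converge weakly to the posterior with flat trend, given the scales. Bounds of the form \eqref{eq:toomany} pass to the limit, by the portmanteau theorem applied to slightly larger open balls. In both cases we finish by integrating over the posterior of the scales. \qed

\subsection{Proof of Theorem~\ref{thm:adapt}}\label{sec:proof:adapt}
Let $A\ge A_0+1$ and $n\ge4r^2$, so that every $m\in\mathcal M_n$ satisfies $m\le n/r$. The measure \eqref{def:mix} is the posterior for the prior $\Pi=\sum_{m\in\mathcal M_n}e^{-Am}\Pi_{n,m}$. The function $\Gamma$ of the preceding proof does not depend on $m$. By \eqref{eq:complexity}, the second integral in Lemma~\ref{lem:contract} is at most $\sum_me^{-m}\le1$. Since $1/2<\beta<\alpha$, there is $m\in\mathcal M_n\cap[m_*,2m_*]$, and this satisfies $N_{n,m}\le m_*$. Keeping only this term of $\Pi$ and using \eqref{eq:mass}, we see that the first integral is at least $e^{-Cm_*}$. The lemma applies with $T$ a multiple of $m_*$. \qed

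\subsection{Technical lemmas}\label{sec:tech}

\begin{lemma}\label{lem:post}
Consider model \eqref{def:reg} or \eqref{def:class}, and fix $\Y$, $f_0$, a positive semidefinite matrix $K$ and $\lambda\in(0,1]$. Let $h$ be the mean of $\Pi_K(\cdot|\Y)$, let $\cL=\int\|f-f_0\|^2\,d\Pi_K(f|\Y)$, and let $d$ be the number of eigenvalues of $K$ above $\lambda$. Put $\xi=\Y-\E_0\Y$. Then there is a vector $u$ such that
$$h=Ku,\qquad\|u-\xi\|^2\le\cL,\qquad\|h-f_0\|^2+\lambda d/2\le\cL.$$
Moreover, if $\cL>0$, then for a universal constant $C$ and all $\delta>0$,
\begin{equation}\label{eq:smallball}
\Pi_K\bigl(\|f-f_0\|\le\delta\sqrt\cL\,\big|\Y\bigr)\le C\delta.
\end{equation}
\end{lemma}

\begin{proof}
Up to a constant the log-likelihood is $\sum_i(Y_if_i-\Psi(f_i))$, with $\Psi(t)=t^2/2$ or $\Psi(t)=\log(1+e^t)$. In both cases $0\le\Psi''\le1$ and $\E_0\Y=\Psi'(f_0)$, coordinatewise. Write $f=K^{1/2}z$. The posterior density of $z$ is proportional to $e^{-U}$, where
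$$\nabla U(z)=z-K^{1/2}\bigl(\Y-\Psi'(f)\bigr),\qquad\mathrm{Id}\le\nabla^2U\le\mathrm{Id}+K.$$
Let $\E$ denote posterior expectation. Integration by parts gives
$$\E\nabla U=0,\qquad\E\,z(\nabla U)^T=\mathrm{Id},\qquad\E\,\nabla U(\nabla U)^T=\E\nabla^2U.$$
The first identity shows that $h=Ku$ for $u=\Y-\E\Psi'(f)$. Then $\|u-\xi\|^2=\|\E\Psi'(f)-\Psi'(f_0)\|^2\le\cL$. The other two identities, and the positivity of the covariance matrix of $(z,\nabla U)$, give $\operatorname{cov}z\ge(\E\nabla^2U)^{-1}\ge(\mathrm{Id}+K)^{-1}$. Hence
$$\cL-\|h-f_0\|^2=\tr\operatorname{cov}f\ge\tr K(\mathrm{Id}+K)^{-1}\ge\lambda d/2.$$
Finally, \eqref{eq:smallball} is Lemma~\ref{lem:CW} for the polynomial $z\mapsto\|K^{1/2}z-f_0\|^2$.
\end{proof}

The next lemma is a quantitative relative of Kronecker's theorem that exponential polynomials have Hankel matrices of finite rank (see \cite{Pel}). It is deterministic, which is why Theorem~\ref{thm:lower} needs no entropy condition on the kernels.

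\begin{lemma}\label{lem:Hankel}
Let $K$ be a positive semidefinite matrix of the form \eqref{def:kernel} on $I=\{1,\ldots,L\}$, with $d$ eigenvalues above $\lambda$. Let $(\Phi g)(i)=\sum_{t=0}^{L_0}c_tg(i+t)$ with $L_0\le L/4$. Put $L_1=\lceil L/2\rceil$ and
\begin{equation}\label{def:Hankel}
H(g)=\bigl((\Phi g)(i+t)\bigr)_{1\le i\le L_1,\ 0\le t\le L-L_1-L_0},
\end{equation}
which depends only on the values of $g$ on $I$. If $u,v,h$ are sequences on $\ZZ$ whose restrictions to $I$ satisfy $h=Ku$, then
$$\|H(v)\|_F^2\le(2d+3\nu)\|H(v)\|_\op^2+2L\sum_{i\in I}\bigl(\Phi(v-h)\bigr)(i)^2+8\lambda^2L\|\Phi(u1_I)\|^2.$$
\end{lemma}

\begin{proof}
For $1\le i\le L_1$ and $0\le t\le L-L_1$,
$$h(i+t)=\sum_{l=1+L_1-L}^{L}\kappa_I(i-l)\,(u1_I)(l+t)+\sum_{j\in I}Q_I(i+t,j)u(j).$$
The last sum is a polynomial in $i+t$ of degree less than $\nu$, and it remains so after filtering. Applying $\Phi$ in the variable $t$, we obtain $H(h)=T'U+F_0$, where
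$$T'=\bigl(\kappa_I(i-l)\bigr)_{i,l},\qquad U=\bigl((\Phi(u1_I))(l+t)\bigr)_{l,t},\qquad\operatorname{rank}F_0\le\nu.$$
Let $T=(\kappa_I(i-j))_{i,j\in I}$. By the spectral theorem for $K$, the matrix $T$ is the sum of a matrix of norm at most $\lambda$ and a matrix of rank at most $d+\nu$. The columns of $T'$ with $l\ge1$ form a submatrix of $T$. So do the columns with $l\le0$, as is seen by adding $L-L_1$ to both indices. Therefore $H(h)=EU+F$, with $\|E\|_\op\le2\lambda$ and $\operatorname{rank}F\le2d+3\nu$.

Decomposing the columns of $H(v)$ along the range of $F$ and its orthocomplement gives
\begin{align*}
\|H(v)\|_F^2&\le(2d+3\nu)\|H(v)\|_\op^2+\|H(v)-F\|_F^2\\
&\le(2d+3\nu)\|H(v)\|_\op^2+2\|H(v-h)\|_F^2+8\lambda^2\|U\|_F^2.
\end{align*}
The last two matrices have at most $L$ columns. Each column of $H(v-h)$ is a segment of $\Phi(v-h)$ inside $I$, and each column of $U$ is a segment of $\Phi(u1_I)$. The lemma follows.
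\end{proof}

The following variant of the usual contraction theorem \cite[Chapter~8]{GV} allows improper priors. It uses weighted families of subspaces, as in model selection \cite{BBM}.

\begin{lemma}\label{lem:contract}
Consider model \eqref{def:reg} and a $\sigma$-finite prior $\Pi$ on $\RR^n$ with a proper posterior. Let $(V_a)$ be countably many subspaces of $\RR^n$ with weights $p_a\ge\dim V_a$ such that $\sum_ae^{-p_a}\le1$, and put $\Gamma(f)=\inf_a\{p_a+\dist(f,V_a)^2\}$. Suppose that, for some $T\ge1$ and $\gamma\in(0,1]$,
$$\int e^{-\|f-f_0\|^2}\,d\Pi(f)\ge e^{-T},\qquad\int e^{\gamma(8\Gamma(f)-\|f-f_0\|^2/8)}\,d\Pi(f)\le e^T.$$
Then $\E_0\Pi(\|f-f_0\|^2\ge96T/\gamma\,|\Y)\le3e^{-T}$.
\end{lemma}

\begin{proof}
Write $g=f-f_0$, so that the likelihood ratio is $\Lambda_f=e^{\langle\xi,g\rangle-\|g\|^2/2}$. Let $\tilde\Pi$ be the probability measure proportional to $e^{-\|g\|^2}d\Pi$. By Jensen's inequality,
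$$\E_0\Bigl(\int\Lambda_f\,d\Pi\Bigr)^{-1}\le e^T\int\E_0e^{-\langle\xi,g\rangle-\|g\|^2/2}\,d\tilde\Pi=e^T.$$
So $\int\Lambda_f\,d\Pi\ge e^{-2T}$ with probability at least $1-e^{-T}$.

Let $P_a$ be the projection on $V_a+\RR f_0$, which has dimension at most $p_a+T$. Then $\E_0e^{\|P_a\xi\|^2/4}\le e^{p_a+T}$. Hence the event $\Omega$ that $\|P_a\xi\|^2\le8(p_a+T)$ for all $a$ has probability at least $1-e^{-T}$. On $\Omega$ we have $\langle\xi,P_ag\rangle\le\|g\|^2/4+8(p_a+T)$. Also $\|g-P_ag\|\le\dist(f,V_a)$, so that $\E_0e^{\langle\xi,g-P_ag\rangle}\le e^{\dist(f,V_a)^2/2}$. Optimising over $a$ gives
$$\E_0\Lambda_f1_\Omega\le\min\bigl\{1,\ e^{8\Gamma(f)+8T-\|g\|^2/4}\bigr\}\le e^{\gamma(8\Gamma(f)+8T-\|g\|^2/4)}.$$
The $\Pi$-integral of the right side over $\{\|g\|^2\ge96T/\gamma\}$ is at most $e^{8T-12T+T}=e^{-3T}$. Divide by $e^{-2T}$ and add the probabilities of the two exceptional events.
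\end{proof}

The last lemma distributes effective dimension over the experts. It keeps or discards wavelet coefficients in groups, in the manner of block thresholding \cite{HKP}.

\begin{lemma}\label{lem:approx}
Let $1\le p\le2$, $1/p<\beta<\alpha$, $m\le n$ and $f_0\in\ball$. There are compactly supported $h_k\in C^r(\RR)$ and numbers $D_k$, for $k=1,\ldots,m$, such that $1\le D_k\lesssim n/m$, $\|h_k\|_\infty\lesssim1$, $n\|h_k^{(r)}\|_{L_2(\RR)}^2\lesssim m^{2r}D_k^{2r+1}$, and
\begin{equation}\label{eq:approx}
\sum_{k=1}^m\Bigl(D_k+\sum_{x_i\in I^{(k)}}(f_0-h_k)(x_i)^2\Bigr)\lesssim S:=\max(N_{n,m},m).
\end{equation}
The constants depend only on $\beta,p,R,r$.
\end{lemma}

\begin{proof}
Expand $f_0$ in a compactly supported orthonormal wavelet basis of class $C^r$, counting the scaling functions in level $j=0$. The coefficients at level $j$ have $\ell_p$-norm at most a multiple of $2^{-js}$ \cite[Section~4.3]{GN}. The expansion converges uniformly, since $s>1/2$. Let $f_{jk}$ be the sum of the terms at level $j$ whose supports meet $I^{(k)}$, and let $b_{jk}$ be the $\ell_2$-norm of their coefficients. The supports at one level have bounded overlap, so
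\begin{equation}\label{eq:wav}
\|f_{jk}\|_\infty\lesssim2^{-j(s-1/2)},\quad\|f_{jk}^{(r)}\|_{L_2}\lesssim2^{jr}b_{jk},\quad\sum_if_{jk}(x_i)^2\lesssim\max(n,2^j)\,b_{jk}^2.
\end{equation}
Each support meets at most a multiple of $\max(1,m2^{-j})$ blocks. As $p\le2$, this implies $\sum_kb_{jk}^p\lesssim2^{-jsp}\max(1,m2^{-j})$. Put
$$X_{jk}=nb_{jk}^2,\qquad y_j=2^j/m,\qquad z_j=2^j/S,\qquad c_{jk}=(X_{jk}\,y_j^{2r})^{1/(2r+1)}.$$
The inequality $S\ge N_{n,m}$ says that $nS^{-2s}m^{-2/p}\le S/m$. Together with $S\ge m$, this gives
\begin{equation}\label{eq:avg}
\frac1m\sum_kX_{jk}^{p/2}\lesssim(S/m)^{p/2}z_j^{-sp}\max(1,z_j^{-1}).
\end{equation}

Note that $S\le n$. Let $\mathcal J_k$ consist of the levels with $2^j\le S$, and of the levels with $S<2^j\le n$ and $X_{jk}>y_j$. Define
$$h_k=\sum_{j\in\mathcal J_k}f_{jk},\qquad D_k=1+\sum_{j\in\mathcal J_k}c_{jk}.$$
By \eqref{eq:wav}, $\|h_k\|_\infty\lesssim1$ and $\sqrt n\,\|h_k^{(r)}\|_{L_2}\lesssim m^r\sum_{j\in\mathcal J_k}c_{jk}^{r+1/2}\le m^rD_k^{r+1/2}$. Also $X_{jk}\lesssim n2^{-j}$, so that $c_{jk}^{2r+1}\lesssim(n/m)y_j^{2r-1}$. Summing over the levels with $y_j\le n/m$ shows that $D_k\lesssim n/m$. It remains to prove \eqref{eq:approx}.

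For $z_j\le1$ we apply Jensen's inequality to \eqref{eq:avg}, using $1/(2r+1)\le p/2$ and $2s+2/p=2\beta+1$. This gives $\sum_kc_{jk}\lesssim Sz_j^{2(\alpha-\beta)/(2r+1)}$. Since $\beta<\alpha$, the sum over these levels is at most a multiple of $S$.

For $z_j>1$, inequality \eqref{eq:avg} gives
$$\sum_kX_{jk}^{p/2}y_j^{1-p/2}\lesssim Sz_j^{2-p(\beta+1)}.$$
The exponent is negative, because $p\beta>1$ and $p\ge1$. If $X_{jk}>y_j$, the $k$th term on the left dominates $c_{jk}$. Hence $\sum_kD_k\lesssim S$. If $X_{jk}\le y_j$, it dominates $X_{jk}$. So by \eqref{eq:wav}, the terms discarded at a level with $S<2^j\le n$ form a vector in $\RR^n$ of squared norm at most a multiple of $Sz_j^{2-p(\beta+1)}$. At a level with $2^j>n$ the squared norm is at most a multiple of $2^j\sum_kb_{jk}^2\lesssim2^{-j(2s-1)}$. Both bounds decay geometrically, and the triangle inequality over the levels completes the proof.
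\end{proof}

\section{Proofs for the examples}\label{sec:proof:examples}
It suffices to verify Assumption~\ref{ass} and the form \eqref{def:kernel} with $\nu=2r$. Indeed, the upper bounds and (c) then follow from Theorems~\ref{thm:upper} and~\ref{thm:adapt}, where for (a) we use $m\log n\le m_*\le N_{n,m}$.

For $m>m_*$ the lower bound is \eqref{eq:toomany}, because then $\eps_{n,m}\le\sqrt{m/n}$. For $m\le m_*$ the reverse inequality holds, and we apply Theorem~\ref{thm:lower} with $\mu(k)=\min(m,k^{1/(2\beta+1)})$, conditionally on the scales. This also covers the flat trend: the matrices $K+bP$ in \eqref{eq:limit} belong to $\cK_{n,m}$, and \eqref{eq:lower2} passes to the limit $b\to\infty$ as before.

Under \eqref{def:hyper} the variable $D$ has a gamma distribution with shape $r/\alpha$ and rate $c$. So Assumption~\ref{ass}(iv) holds in both examples.

\subsection{Proof of Corollary~\ref{cor:IBM}}
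The RKHS of \eqref{def:IBM} is $H^r([0,1])$, with
$$\|h\|_{\HH^\tau}^2=\sum_{j=0}^{r-1}\frac{h^{(j)}(0)^2}{B_n^2\tau^{2j}}+\tau^{-2\alpha}\int_0^1|h^{(r)}|^2;$$
see \cite[Lemma~11.29]{GV}, and \cite{SHV} for the rescaled form. This gives (i). For (ii) take $g=h$, and let $\tilde h=h(\cdot/\tau)$. The Sobolev inequality on $[0,1]$ gives
$$\sum_{j<r}\tau^{-2j}h^{(j)}(0)^2=\sum_{j<r}\tilde h^{(j)}(0)^2\lesssim\|\tilde h\|_\infty^2+\|\tilde h^{(r)}\|_{L_2(\RR)}^2=\|h\|_\infty^2+\tau^{-2\alpha}\|h^{(r)}\|_{L_2(\RR)}^2.$$
Condition (iii) follows from the bounds on $B_n$.

For \eqref{def:kernel}, consider the polynomial
$$F(x,y)=\frac1{(r-1)!^2}\int_0^x(x-t)^{r-1}(y-t)^{r-1}\,dt,$$
which has degree $2r-1$. The covariance of $J_x$ and $J_y$ is $F(x,y)$ for $x\le y$ and $F(y,x)$ for $x\ge y$. The difference $F(x,y)-F(y,x)$ is the same integral taken from $y$ to $x$, which is a constant times $(x-y)^{2r-1}$. So the covariance equals $\frac12(F(x,y)+F(y,x))$ plus a constant times $|x-y|^{2r-1}$. Rescaling and adding the polynomial part of \eqref{def:IBM} preserve this form. \qed

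\subsection{Proof of Corollary~\ref{cor:Matern}}
The process is stationary with unit variance, which gives \eqref{def:kernel} and (iii). The RKHS of $G$ on $\RR$ is $H^r(\RR)$, with an equivalent norm. So $\|h\|_{\HH^\tau}$ is equivalent, uniformly in $\tau$, to the infimum of $\|\tilde g\|_{H^r(\RR)}$ over all $\tilde g$ with $h=\tilde g(\tau\,\cdot)$ on $[0,1]$. Condition (i) follows by a change of variables.

For (ii) let $\tilde h=h(\cdot/\tau)$, and let $I'$ be the interval $\tau I$ enlarged by one unit on each side. Take a smooth cutoff $\chi$ that equals $1$ on $\tau I$, vanishes outside $I'$, and has derivatives bounded independently of $\tau$ and $I$. The interpolation inequality for intermediate derivatives holds with a uniform constant on intervals of length at least one. Therefore
$$\|\chi\tilde h\|_{H^r(\RR)}^2\lesssim\|\tilde h\|_{L_2(I')}^2+\|\tilde h^{(r)}\|_{L_2(I')}^2\le(2+\tau|I|)\|h\|_\infty^2+\tau^{-2\alpha}\|h^{(r)}\|_{L_2(\RR)}^2,$$
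and we can take $g=(\chi\tilde h)(\tau\,\cdot)$. \qed

\section{Auxiliary lemmas}\label{sec:aux}

\begin{lemma}[Theorem~8 of \cite{CW}]\label{lem:CW}
There is a universal constant $C$ such that, for every log-concave probability measure $\pi$ on $\RR^n$, every polynomial $F$ of degree at most two with $\int|F|\,d\pi>0$, and every $\delta>0$,
$$\pi\Bigl(|F|\le\delta^2\int|F|\,d\pi\Bigr)\le C\delta.$$
\end{lemma}

\begin{lemma}[Rudin--Shapiro signs, \cite{Rud}]\label{lem:RS}
There are $\sigma_0,\sigma_1,\ldots\in\{-1,1\}$ and a universal constant $C$ such that $|\sum_{l\in J}\sigma_lz^l|\le C\sqrt{|J|}$ for every finite interval $J$ of nonnegative integers and every complex $z$ with $|z|=1$.
\end{lemma}

\begin{proof}
We recall the argument, since we need intervals that do not start at zero. Let $P_0=Q_0=1$, $P_{k+1}=P_k+z^{2^k}Q_k$ and $Q_{k+1}=P_k-z^{2^k}Q_k$. Let $\sigma_l$ be the coefficient of $z^l$ in $P_k$ for large $k$. On the unit circle $|P_k|^2+|Q_k|^2=2^{k+1}$. By induction, the signs on each interval $[j2^k,(j+1)2^k)$ are the coefficients of $\pm P_k$ or $\pm Q_k$. Any $J$ is a disjoint union of such intervals, with at most two of each length $2^k\le|J|$. Summing the bounds $2^{(k+1)/2}$ proves the lemma.
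\end{proof}

\end{document}
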